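\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CE}{\mathit{CE}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\title{The number of clusters needed to estimate contagion effects\\ under pairwise hazard models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
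\noindent The contagion effect of a vaccine compares infection risks under allocations, such as full coverage and no coverage, that an individually randomized trial almost never assigns to a large cluster. Cai, Kenah and Crawford proposed to bridge this gap with a Cox-type pairwise hazard model. We ask how many clusters the extrapolation requires. We study their model with unspecified baseline hazards, bounded treatment coefficients and no covariates, in clusters of $n$ individuals under Bernoulli or block randomization at half coverage. For large $n$ and $e^{-cn}\le\eps\le1/4$, estimating the exposure-marginalized contagion effect to within $\eps$, uniformly over the model, takes $\exp(\Theta(\sqrt{n\log(1/\eps)}))$ clusters. The upper bound uses only infection times and covers all exposure-marginalized effects. The lower bound holds even if the coefficients are known, the baseline hazards are smooth, and who-infected-whom is observed. When the reproduction number and the cumulative external hazard are bounded by a constant greater than one, polynomially many clusters suffice, but for small fixed $\eps$ the requirement still grows with $n$. At least order $n$ clusters are needed with infection times alone. With who-infected-whom, order $n^{2/3}$ clusters suffice, and no smaller exponent works for every fixed $\eps$. The last result rests on a stability inequality: whatever the baseline hazards, relative errors of size $\delta$ in the cumulative hazards change every exposure-marginalized risk by $O(\delta n^{1/3})$.
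\end{abstract}

\section{Introduction}

A vaccine can protect a person by lowering their susceptibility, by making the infected people around them less infectious, or by keeping those people from being infected at all. Separating these pathways is a central aim of trials in households, schools and villages. Infectiousness and contagion effects were first defined for pairs \cite{vanderweele,ogburn,cai2}. Cai, Kenah and Crawford \cite{cai} extended them to clusters of any size and showed that infection times identify them.

The resulting estimands involve allocations that a trial rarely uses. The contagion effect reported in the simulations of \cite{cai} compares exposure from an unvaccinated cluster with exposure from a fully vaccinated one. Bernoulli randomization produces a fully vaccinated cluster of size $n$ once in $2^n$ tries, and block randomization never does. The remedy in \cite{cai} is to fit a pairwise hazard model and compute the missing risks from it. This restores identification, but it leaves open how much data the model saves.

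Statistical work on pairwise models has concentrated on the hazards and their coefficients. Kenah \cite{kenah13,kenah15} developed nonparametric and Cox-type estimators, with and without information on who-infected-whom. Later work added external sources of infection \cite{sharker} and variable selection \cite{lee}, and simulations show that the transmission tree improves precision \cite{kenah16}.

Limits on learning from epidemics are known for other targets. Britton \cite{britton} showed that one large outbreak can carry very little information about infectivity. Baek et al.\ \cite{baek} showed that about $n^{2/3}$ cases are needed for accurate unbiased estimation of an unknown population size $n$. Their exponent counts cases in one outbreak, whereas ours will count independent clusters of known size. There are also sample complexity bounds for recovering networks \cite{abrahao} and for learning discrete-time influence functions \cite{narasimhan}, and influence is known to be unstable near a percolation threshold \cite{he}. We know of no earlier result that describes how the cost of estimating the effects in \cite{cai} grows with cluster size.

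In this paper, we give such results for the Cox-type model of \cite{cai}, with bounded coefficients and no covariates, when half of each cluster is vaccinated on average. Table~\ref{tab} summarizes them. The model reduces the requirement from exponential in $n$ to exponential in $\sqrt n$, and no estimator can reduce it further. A bound on transmissibility and external risk makes the requirement polynomial. Even then, larger clusters make the problem harder in the worst case, although each of them contributes more participants.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Baseline hazards & Infection times only & Also who-infected-whom\\
\midrule
Unrestricted ($\cP$) & $\exp(\Theta(\sqrt n))$ & $\exp(\Theta(\sqrt n))$\\
Bounded total risk ($\cP_R$) & between $cn$ and $n^C$ & $O(n^{2/3})$, exponent optimal as $\eps\to0$\\
\bottomrule
\end{tabular}
\caption{Number of clusters of size $n$ needed to estimate the contagion effect to a small fixed accuracy $\eps$, uniformly over the classes defined in Section~\ref{sec:setting}.}
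\label{tab}
\end{table}

\section{Setting and notation}
\label{sec:setting}

A cluster has $n$ individuals, all uninfected at time $0$ and followed until time $1$. Individual $i$ has treatment $x_i\in\{0,1\}$ and infection time $T_i$.

\begin{assumption}[Cox-type pairwise hazards]
While uninfected, individual $i$ has hazard
\begin{equation}
\lambda_i(t)=\theta^{x_i}\Big(\alpha(t)+\sum_{j:\,T_j<t}\phi^{x_j}\gamma(t-T_j)\Big),\qquad \theta=e^{\beta_1},\quad\phi=e^{\beta_2}.
\label{eq:model}
\end{equation}
The baseline hazards $\alpha$ and $\gamma$ are nonnegative and integrable on $[0,1]$, and $|\beta_1|,|\beta_2|\le B$ for a fixed $B>0$.
\end{assumption}

This is the model in Section 5.2 of \cite{cai}, without covariates. Write $\cP$ for the class of all such models. Let $A$ and $\Gamma$ be the integrals of $\alpha$ and $\gamma$, with $\Gamma(v)=0$ for $v\le0$, and put
\[ A_y=\theta^yA,\qquad \Gamma_{xy}=\phi^x\theta^y\Gamma. \]
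All of these multipliers lie in $[1/b,b]$, where $b=e^{2B}$. For a fixed $R>1$, let $\cP_R$ be the subclass with $A(1)\le R$ and $n\Gamma(1)\le R$. The quantity $n\Gamma(1)$ plays the role of the reproduction number in an unvaccinated cluster.

\begin{assumption}[Design]
Clusters are independent. In each, the allocation $\X$ either has independent Bernoulli$(1/2)$ entries or, for even $n$, treats a uniformly chosen set of $n/2$ individuals.
\end{assumption}

We use two standard representations of \eqref{eq:model}. The first is a directed graph with an extra vertex $0$ for the external source. The edges have independent lengths: $\tau_{0k}$ has cumulative hazard $A_{x_k}$, and $\tau_{jk}$ has cumulative hazard $\Gamma_{x_jx_k}$. Lengths greater than $1$ are treated as infinite. Then $T_k$ is the shortest-path distance $d(0,k)$, and the source of $k$'s infection is its predecessor on that path. The second is Sellke's construction \cite{sellke}. Each individual has an independent standard exponential threshold $Q_k$, and is infected when $\theta^{x_k}$ times the pressure
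\[ \Pi(t)=A(t)+\sum_j\phi^{x_j}\Gamma(t-T_j) \]
reaches $Q_k$.

Let individual $1$ be the focal individual, and let $T_2^*,\dots,T_n^*$ be the infection times when individual $1$ is removed and the others have treatments $\z'$. By Theorems 3 and 4 of \cite{cai}, the exposure-marginalized potential risk is
\begin{equation}
\psi(y,\z,\z')=\E\big[Y_1\big(1;y,\z,\mathcal H^*_{(1)}(\z')\big)\big]
=1-\E\exp\Big(-A_y(1)-\sum_{j\ge2}\Gamma_{z_jy}(1-T_j^*)\Big).
\label{eq:psi}
\end{equation}
Equivalently, $\psi=\Pr(d(0,1)\le1)$ in the \emph{target graph}, where the edges into $1$ follow the treatments $(y,\z)$ and all other edges follow $\z'$. Every exposure-marginalized susceptibility, infectiousness and contagion effect is a difference of two values of $\psi$. Our lower bounds concern the contagion effect tabulated in \cite{cai},
\[ \CE=\psi(0,\zero,\zero)-\psi(0,\zero,\one). \]

\begin{defn}[Required number of clusters]
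For a class $\mathcal Q$ of models, $N_T(\eps,\mathcal Q)$ is the smallest number of clusters for which some estimator, based on treatments and infection times up to time $1$, satisfies $\Pr(|\widehat{\CE}-\CE|>\eps)\le1/4$ under every model in $\mathcal Q$. The number $N_W(\eps,\mathcal Q)$ is defined in the same way when the source of each infection is also observed.
\end{defn}

Throughout, $n$ is sufficiently large, and $c,C$ denote positive constants that may change between occurrences and may depend on $B$ and $R$.

The proofs give slightly more than the theorems state. For each upper bound, with probability at least $3/4$ the estimator is within $\eps/2$ of \emph{all} the values $\psi(y,\z,\z')$ at once. Each lower bound holds when $\beta_1$ and $\beta_2$ are known, fixed, nonpositive and not both zero, with constants that may depend on them.

\section{Estimation under unrestricted baseline hazards}

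\subsection{The required number of clusters}

\begin{thm}[Unrestricted baseline hazards]
\label{thm:main}
For $e^{-cn}\le\eps\le1/4$,
\[
\exp\Big(c\sqrt{n\log(1/\eps)}\Big)\le N_W(\eps,\cP)\le N_T(\eps,\cP)\le\exp\Big(C\sqrt{n\log(1/\eps)}\Big).
\]
The lower bound remains true if $\alpha$ and $\gamma$ are infinitely differentiable, with each derivative bounded by a suitable constant independent of $n$.
\end{thm}

In this range, the best accuracy available from $N$ clusters therefore satisfies $\log(1/\eps)\asymp(\log N)^2/n$. The failure with fewer clusters is severe. For any fixed $\delta>0$ there is a $c>0$ such that $e^{c\sqrt n}$ clusters cannot reliably distinguish $\CE>1-\delta$ from $\CE<\delta$.

Informally, suppose that about $k$ infections are imported. They start a large outbreak at half coverage, but not at full coverage. Suppose also that each case later exerts a cumulative hazard of about $1/k$ on every other individual. Many members of a fully vaccinated cluster escape this second round, so their risk depends on how infectious cases are at still later ages. In the trial, almost nobody remains at risk to reveal this. A survivor appears only if the outbreak fails, with probability $e^{-ck}$, or if someone escapes a cumulative hazard of order $n/k$. The two rates balance at $k=\sqrt n$.

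\subsection{A modulus of continuity}

The upper bound shows that no example is worse than this one, even when sources of infection are unobserved. We identify a model with the law $P$ of $(\X,T_1\wedge1,\dots,T_n\wedge1)$ that it induces in the trial. Let $\|P-P'\|$ be the largest difference between the probabilities of a subset of $\mathbb R^{2n}$ defined by at most six linear inequalities, strict or not.

\begin{prop}[From the trial distribution to potential risks]
\label{prop:modulus}
Let $P,P'\in\cP$ have baseline cumulative hazards at most $n^2$, and let $1\le\ell\le cn$. Their potential risks satisfy, for all arguments,
\[ |\psi-\psi'|\le2e^{-\ell}+e^{C\sqrt{n\ell}}\,\|P-P'\|^{1/3}. \]
If $P,P'\in\cP_R$, the factor $e^{C\sqrt{n\ell}}$ may be replaced by $Cn^5e^{\ell}$.
\end{prop}

No smoothness is assumed. Proposition~\ref{prop:modulus} lets us use a minimum distance estimator, in the manner of \cite{devroye}.

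\section{Estimation under a bounded reproduction number}

In the example behind Theorem~\ref{thm:main}, every trial participant is typically infected. This does not happen in $\cP_R$, where a fixed fraction of each cluster escapes infection with high probability.

\subsection{Infection times only}

\begin{thm}[Bounded risk, sources unobserved]
\label{thm:times}
There is an $\eps_0>0$ such that, for each fixed $\eps\in(0,\eps_0]$,
\[ cn\le N_T(\eps,\cP_R)\le n^C. \]
\end{thm}

Here the obstacle is masking. A few early cases cause a few late infections, which are hidden among order $n$ infections from outside. Without vaccination there would be order $n$ early cases, and their late infectiousness would matter.

\subsection{Who-infected-whom}

Observing sources removes the masking. What remains is the amplification of estimation error by \eqref{eq:psi}. A chain of transmission can have $n$ links, so a simple union bound allows amplification by a factor of order $n$. The worst case is much smaller.

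\begin{prop}[Stability of potential risks]
\label{prop:stable}
Fix a model in $\cP$, a target graph, and $\delta>0$. Replace the cumulative hazard $G$ of each edge by a nonnegative, nondecreasing, right-continuous function $\tilde G$ with $|\tilde G-G|\le\delta(G+1/n)$ on $[0,1]$, so that the edge has survival function $e^{-\tilde G}$. Then $\Pr(d(0,1)\le1)$ changes by at most $C\delta n^{1/3}$.
\end{prop}

The proof adapts the martingale argument of O'Donnell and Servedio \cite{odonnell}, which bounds the influence of a monotone function by the square root of the cost of evaluating it; see also \cite{bsw}. The added step is that the cost of a search from both ends is in turn bounded in terms of the influence.

\begin{thm}[Bounded risk, sources observed]
\label{thm:sources}
For each fixed $\eps>0$ there is a constant $C_\eps$ with $N_W(\eps,\cP_R)\le C_\eps n^{2/3}$. For each $\xi>0$ there is an $\eps>0$ such that $N_W(\eps,\cP_R)\ge n^{2/3-\xi}$ for all large $n$.
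\end{thm}

The upper bound is attained by substituting Nelson--Aalen estimators, as in \cite{kenah13}, into the target graph. The lower bound uses the critical window of random graphs and epidemics \cite{aldous,martinlof}. It arranges several waves of transmission so that a difference arising within that window is magnified into a constant difference in risk, while outbreaks in the trial stay small. The same example shows that the exponent $1/3$ in Proposition~\ref{prop:stable} cannot be lowered.

\section{Discussion}

These results separate estimands that the identification theory treats alike. Under Bernoulli randomization, the susceptibility effect averaged over the trial's own allocations is a difference of two observable means, by Corollary 2 of \cite{cai}. It needs only $O(\eps^{-2})$ clusters, whatever $n$ is. The contagion effect can require $\exp(c\sqrt n)$ clusters even when the hazard model is correct and its coefficients are known. Precise estimates of $\beta_1$ and $\beta_2$ are therefore no guarantee that the fitted contagion effect is precise.

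There are two consequences for design. First, the lower bound in Theorem~\ref{thm:main} persists for any design whose coverage stays below a fixed $p<1$, including the two-stage design with $0\%$ and $50\%$ coverage used in \cite{cai}. Second, Theorems~\ref{thm:times} and~\ref{thm:sources} show that tracing sources of infection reduces the worst-case number of clusters in $\cP_R$ by a factor of order at least $n^{1/3}$, for small fixed $\eps$.

Our analysis has several limitations. The bounds are worst-case statements about large clusters, and they do not conflict with the simulations in \cite{cai}, which use parametric baselines and $n\le8$. The lower bounds apply to any larger model, but the upper bounds are proved without covariates. We do not claim that the minimum distance estimator can be computed efficiently. Finally, we have not determined the exact exponent in Theorem~\ref{thm:times}.

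\appendix
\section{Proofs}

All lower bounds use Le Cam's two-point argument. If two models have contagion effects more than $2\eps$ apart, and the laws of $N$ clusters are at total variation distance less than $1/2$, then $N$ clusters do not suffice. By Pinsker's inequality, the distance condition holds if $N$ times the Kullback--Leibler divergence for one cluster is less than $1/2$. The likelihood formula for counting processes \cite{abgk} gives
\begin{equation}
\mathrm{KL}(P_1\|P_0)\le\E_1\sum\int\frac{(\lambda^{(1)}-\lambda^{(0)})^2}{\lambda^{(0)}}\dd t,
\label{eq:kl}
\end{equation}
where the sum is over the observed counting processes and $\lambda^{(0)},\lambda^{(1)}$ are their intensities.

In the lower bounds, $\theta,\phi\le1$ are fixed and $\kappa=\theta\phi<1$. Put $\bar\kappa=n^{-1}\sum_j\kappa^{x_j}$, summing over the $n$ or $n-1$ individuals present. In the trial, $\bar\kappa$ is within any fixed tolerance of $(1+\kappa)/2$ except with probability $e^{-cn}$.

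\begin{lem}[Small and large outbreaks]
\label{lem:outbreak}
\begin{enumerate}
\item[(a)] If $n\Gamma(1)\bar\kappa$ is at most a constant less than one, the number $M$ of infections satisfies $\E M\le Ca$ and $\E M^2\le C(a+a^2)$, where $a=nA(1)$.
\item[(b)] Suppose $n\Gamma(t_0)\ge\rho$ for a fixed $\rho$, with $\rho\bar\kappa$ at least a constant greater than one, and $nA(s)\ge k$ with $1\le k\le n$. With probability at least $1-Ce^{-ck}$, at least $cn$ individuals are infected by time $s+Ct_0\log n$, provided this time is at most $1$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The outbreak is dominated by a branching process in which each contact reaches a fresh copy of an individual $j$, chosen with probability proportional to $\theta^{x_j}$. The number of ancestors is Poisson with mean at most $a$. The offspring law is mixed Poisson with mean $n\Gamma(1)\bar\kappa$ and bounded variance, so the total progeny of one ancestor has a bounded second moment.

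(b) We may assume that $k$ is large. Put $W(y)=\sum_j\phi^{x_j}\ind{Q_j\le\theta^{x_j}y/n}$, so that $\E W(y)\ge\bar\kappa y(1-y/n)$. By Chernoff's bound and a union bound, there is a $c_0>0$ such that, with probability at least $1-Ce^{-ck}$, we have $\rho W(y)\ge(1+c_0)y$ for all integers $y$ between $\min(k,c_0n)/2$ and $c_0n$. If $n\Pi(t)\ge y$, everyone counted in $W(y)$ is infected by time $t$, so $n\Pi(t+t_0)\ge\rho W(y)$. Starting from $n\Pi(s)\ge k$, the pressure thus grows geometrically until $n\Pi\ge\lfloor c_0n\rfloor$. At that point at least $W(\lfloor c_0n\rfloor)\ge cn$ individuals are infected.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:modulus}]
Write $\eta=\|P-P'\|$, $\eps=e^{-\ell}$ and $r=\sqrt{n\ell}$. Since $r\ge\max(\sqrt n,\ell)$, powers of $n$ and $1/\eps$ can be absorbed into $e^{Cr}$. Primes refer to $P'$. By symmetry, it suffices to bound $\psi-\psi'$ from above.

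\medskip\noindent\emph{Step 1: the two models assign similar cumulative hazards along trial paths.}
Let
\[ \Lambda(t)=A_{X_1}(t)+\sum_{j\ge2}\Gamma_{X_jX_1}(t-T_j),\qquad D=\Lambda-\Lambda', \]
and define the statistic
\[ g=D(T_1)\ind{T_1<1}-\int_0^{T_1\wedge1}D\dd\Lambda'. \]
The process $D$ is bounded, continuous and adapted. The compensator of $\ind{T_1\le t}$ is $\Lambda(t\wedge T_1)$ under $P$ and $\Lambda'(t\wedge T_1)$ under $P'$. Hence
\[ \E'g=0,\qquad \E g=\E\int_0^{T_1\wedge1}D\dd D=\tfrac12\E D(T_1\wedge1)^2. \]
Put $T_0=0$ and write each cumulative hazard as an integral. The second term of $g$ is then a signed mixture of indicators of sets
\[ \{X_1=y,\ X_j=x,\ X_k=x',\ T_j+v<T_k+v'<T_1\wedge1\}, \]
with no treatment condition for the index $0$. The first term has a similar and simpler form. These sets are defined by at most six linear inequalities, and the total mass of the mixture is at most $Cn^6$. Therefore $\E D(T_1\wedge1)^2\le Cn^6\eta$.

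Let $\Lambda^*$ and $D^*$ be computed from the infection times $T_j^*$ in the trial cluster with individual $1$ removed. They agree with $\Lambda$ and $D$ up to time $T_1$, and $T_1$ is the time at which $\Lambda^*$ reaches the independent threshold $Q_1$. Fix $u\le1$ and put $\delta=|D^*(u)|\wedge1$.
\begin{itemize}
\item If $D^*(u)>0$ and $Q_1\in[\Lambda^*(u)-\delta/2,\Lambda^*(u)]$, then $T_1\le u$, and monotonicity of $\Lambda'$ gives $D(T_1)\ge\delta/2$.
\item If $D^*(u)<0$ and $Q_1\in(\Lambda^*(u),\Lambda^*(u)+\delta/2]$, then $T_1>u$, and likewise $D(T_1\wedge1)\le-\delta/2$.
\end{itemize}
In either case $\E[D(T_1\wedge1)^2\mid\X,T^*]\ge c\delta^3e^{-\Lambda^*(u)}$. This holds for every $u$, so
\[ Z=\sup_{u\le1}e^{-\Lambda^*(u)}\big(|D^*(u)|\wedge1\big) \]
satisfies $\E Z^3\le Cn^6\eta$. Each value of $(X_1,X_2)$ has probability at least $1/6$. Hence for each $x,y$ there is an allocation $\x$ with $x_1=y$, $x_2=x$ and
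\begin{equation}
\E_{\x}Z\le Cn^2\eta^{1/3}.
\label{eq:Z}
\end{equation}

\medskip\noindent\emph{Step 2: the times and ages that matter for the target.}
Work in the target graph under $P$, and let $F(u)=\Pr(d(0,1)\le u)$. Let $u_*$ be the largest $u\le1$ with $F(u)\le1-\eps$, so that $\psi\le F(u_*)+\eps$. If $bnA(u_*)\le\eps/2$, then $\psi\le3\eps/2$ and we are done. Otherwise choose $s_0<u_*$ with $bnA(s_0)=\eps/2$. Let $L=C_1\ell\le n$, with $C_1$ a large constant, and define
\[
v_0=\max\{v\le1:\Gamma(v)\le\sqrt{L/n}\},\qquad
v_1=\max\{v\le\min(2v_0,u_*-s_0):\Gamma(v)\le L\}.
\]
Let $\sigma=\min_{j\ge2}\tau_{0j}$, attained at $j_0$. We claim that
\[ \cE=\{\sigma\le u_*-v_1,\ d(j_0,1)>v_1\}\quad\text{has probability at most }\eps/2. \]
There are three cases, and in the last two we use that $j_0$ is independent of the edges between individuals.
\begin{itemize}
\item If $v_1=u_*-s_0$, then $\Pr(\sigma\le s_0)\le\eps/2$.
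\item If $\Gamma(v_1)=L$, the edge from $j_0$ to $1$ is longer than $v_1$ with probability at most $e^{-L/b}$.
\item Otherwise $v_1=2v_0<1$ and $\Gamma(v_0)=\sqrt{L/n}$. Each of the $n-2$ disjoint two-edge paths from $j_0$ to $1$ has length at most $v_1$ with probability at least $cL/n$. All of them fail with probability at most $e^{-cL}$.
\end{itemize}
The claim follows for $C_1$ large.

Let $\tilde F$ be $F$ after deleting all edges between individuals that are longer than $v_1$. A path of length at most $u_*$ that uses such an edge forces $\sigma\le u_*-v_1$. Outside $\cE$, it can then be replaced by a path through $j_0$ that uses no such edge. Hence
\begin{equation}
\psi\le\tilde F(u_*)+3\eps/2.
\label{eq:trunc}
\end{equation}
The claim also gives $\Pr(d(0,1)>u_*,\ \sigma>u_*-v_1)\ge\eps/2$. Put $\bar\Pi=A(u_*)+\sum_{j\ge2}\Gamma(u_*-T_j^*)$. Given the times $T_j^*$, individual $1$ escapes infection until $u_*$ with probability at most $e^{-\bar\Pi/b}$. So, for a large constant $C_2$, under the allocation $\z'$,
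\begin{equation}
\Pr(\bar\Pi\le C_2\ell,\ \sigma>u_*-v_1)\ge\eps/4.
\label{eq:slow}
\end{equation}

\medskip\noindent\emph{Step 3: under every allocation, the pressure is $O(r)$ with probability at least $e^{-Cr}$.}
Let $K=\lceil r\rceil<n$, and let $\bar\Pi_K$ be $\bar\Pi$ with the sum restricted to the $K$ earliest infections. Earlier infections contribute more, so $\bar\Pi_K\le\bar\Pi\le(n/K)\bar\Pi_K$. The event
\[ \cA=\{\bar\Pi_K\le C_2\ell,\ \sigma>u_*-v_1\} \]
is determined by the epidemic among $2,\dots,n$, stopped at the $K$th infection or at time $1$. By \eqref{eq:slow}, it has probability at least $\eps/4$ under $\z'$.

Changing the allocation changes each hazard by a factor in $[b^{-2},b^2]$. For the stopped process, the likelihood ratio of any allocation relative to $\z'$ is thus at least $b^{-2K}e^{-b^2H}$, where $H$ is the total compensator under $\z'$. By a time change, $H$ is stochastically at most a sum of $K$ standard exponentials. It therefore exceeds $2K+2\log(8/\eps)$ with probability at most $\eps/8$. It follows that $\cA$ has probability at least $e^{-Cr}$ under every allocation. On $\cA$ we have $\bar\Pi\le C_2n\ell/K\le C_2r$.

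Let $h_3,\dots,h_n$ be the infection times when individuals $1$ and $2$ are both removed. Since $h_k\ge T_k^*$, the event
\[ \cG=\Big\{A(u_*)+\sum_{k\ge3}\Gamma(u_*-h_k)\le C_2r,\ \ \min_kh_k>u_*-v_1\Big\} \]
contains $\cA$. It depends only on the edges among $0,3,\dots,n$.

\medskip\noindent\emph{Step 4: inserting one case isolates the pairwise hazard.}
Put $\Delta_{xy}=\Gamma_{xy}-\Gamma'_{xy}$ and $\mu(v)=\max_{x,y}\sup_{w\le v}|\Delta_{xy}(w)|\wedge1$. Fix $x,y$ and an allocation satisfying \eqref{eq:Z}, and define
\[ D_0(u)=A_y(u)-A_y'(u)+\sum_{k\ge3}\Delta_{x_ky}(u-h_k),\qquad Z_0=\sup_{u\le u_*}|D_0(u)|\wedge1. \]
Given the edges among $0,3,\dots,n$, and on $\cG$, we have $T_2^*>u_*$ with probability at least $e^{-Cr}$. In that case $D^*=D_0$ and $\Lambda^*\le Cr$ on $[0,u_*]$, so $Z_0\le e^{Cr}Z$. Thus
\begin{equation}
\E_{\x}[Z_0;\cG]\le e^{Cr}\eta^{1/3}.
\label{eq:Z0}
\end{equation}
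Now consider the event
\[ \cI=\cG\cap\{\tau_{02}\le s_0\}\cap\{h_k+\tau_{k2}>u_*\text{ and }\tau_{2k}>v_0\text{ for all }k\ge3\}. \]
It has probability at least $e^{-Cr}$, because $\Pr(\tau_{02}\le s_0)\ge c\eps/n$ and $n\Gamma(v_0)\le\sqrt{nL}\le Cr$. On $\cI$ we have $T_2^*=\tau_{02}$. Each $k\ge3$ has either $T_k^*=h_k$ or $\tau_{02}+v_0<T_k^*<h_k$.

Take $v\le v_1$ and $u=\tau_{02}+v\le u_*$. For an individual whose infection time has changed, both $u-T_k^*$ and $u-h_k$ are less than $v-v_0\le v_0$. Hence
\[ \Lambda^*(u)\le b\big(C_2r+\Gamma(v_1)+n\Gamma(v_0)\big)\le Cr. \]
The difference $D^*(u)-D_0(u)$ consists of $\Delta_{xy}(v)$ and the terms from these individuals. So on $\cI$,
\[ |\Delta_{xy}(v)|\wedge1\le e^{Cr}Z+Z_0+2n\,\mu\big((v-v_0)^+\big). \]
Averaging over $\cI$ and using \eqref{eq:Z} and \eqref{eq:Z0} gives
\[ \mu(v)\le e^{Cr}\eta^{1/3}+2n\,\mu\big((v-v_0)^+\big),\qquad v\le v_1. \]
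Since $\mu(0)=0$ and $v_1\le2v_0$, two applications give $\mu(v_1)\le e^{Cr}\eta^{1/3}$.

On $\cG$, every age $u-h_k$ with $u\le u_*$ is less than $v_1$, so $|A_y(u)-A'_y(u)|\wedge1\le Z_0+n\mu(v_1)$. Averaging over $\cG$ bounds the left side by $e^{Cr}\eta^{1/3}$, uniformly in $u\le u_*$.

\medskip\noindent\emph{Step 5: conclusion.}
In the truncated target graph, change the edges from $P$ to $P'$ one at a time. Given the other edges, the event $\{d(0,1)\le u_*\}$ either does not depend on the edge or says that its length is at most some threshold. That threshold is at most $v_1$ for an edge between individuals, and at most $u_*$ for an external edge. By Step 4, each of the at most $n^2$ changes moves the probability by at most $e^{Cr}\eta^{1/3}$. Since $\tilde F'(u_*)\le\psi'$, the first assertion follows from \eqref{eq:trunc}.

For $\cP_R$, take $u_*=v_0=1$, $v_1=1-s_0$ and $\cG=\{\min_kh_k>s_0\}$, and omit Step 3. Then \eqref{eq:trunc} still holds, all cumulative hazards are at most $2bR$, $\Pr(\cG)\ge1/2$, and $\Pr(\cI)\ge c\eps/n$. Step 4 gives $\mu(v_1)\le Cn^3\eta^{1/3}/\eps$, and $n$ times this bound for the external hazards. Step 5 gives $Cn^5\eta^{1/3}/\eps$.
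\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Let $P^\circ$ be the true model with $A$ and $\Gamma$ replaced by $A\wedge n^2$ and $\Gamma\wedge n^2$. This changes the trial law in total variation, and each value of $\psi$, by at most $n^2e^{-n^2/b}$.

The sets defining $\|\cdot\|$ form a class of Vapnik--Chervonenkis dimension $O(n)$. The empirical law $P_N$ of $N$ clusters therefore satisfies $\E\|P_N-P\|\le C\sqrt{n/N}$ \cite[Chapters 3--4]{devroye}. Choose $\hat P$ to minimize $\|P_N-\hat P\|$, to within $1/N$, among models with baseline cumulative hazards at most $n^2$. With probability at least $3/4$,
\[ \|\hat P-P^\circ\|\le2\|P_N-P^\circ\|+1/N\le C\sqrt{n/N}+2n^2e^{-n^2/b}. \]
Apply Proposition~\ref{prop:modulus} with $\ell=\log(10/\eps)$. If $N\ge e^{C\sqrt{n\ell}}$ with $C$ large, every fitted value of $\psi$ is within $\eps/2$ of the truth.

\medskip\noindent\emph{Lower bound.} Put $\ell=\log(1/\eps)$, $r=\sqrt{n\ell}$ and $t_0=(\log n)^{-2}$. Fix $\rho$ with $\rho\kappa<1<\rho(1+\kappa)/2$, and let $h\in(0,1)$ be a small constant. In Model 0:
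\begin{itemize}
\item $\alpha$ has integral $hr/n$, supported on $(0,0.05)$;
\item $\gamma$ has a short part with integral $\rho/n$ on $(0,t_0)$, and a middle part with integral $hr/n$ on $(0.55,0.6)$.
\end{itemize}
Model 1 adds to $\gamma$ a late part with integral $1$ on $(0.8,0.9)$. Each part can be a rescaled smooth bump, and then each derivative is bounded uniformly in $n$.

In the trial, Lemma~\ref{lem:outbreak}(b) gives $cn$ infections by time $0.1$, except with probability $Ce^{-chr}$. The middle part then gives every individual a cumulative hazard of at least $chr$ by time $0.7$. So everyone is infected by time $0.7$, except with probability at most $e^{-c'r}$, where $c'>0$ depends on $h$. The two models coincide until time $0.8$. Their trial laws, including sources, are thus within $e^{-c'r}$ in total variation. Since $\rho>1$, the same argument gives $1-\psi(0,\zero,\zero)\le e^{-c'r}$ in both models.

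Now let individuals $2,\dots,n$ be vaccinated. In Model 0, a path of length at most $1$ contains at most one middle edge. Count such paths, using $\rho\kappa<1$ to sum over the short edges. The expected number of infections is at most $Chr$ by time $0.45$, and at most $Chr(1+hr)$ in total. Only cases infected by time $0.45$ can act through the middle part. The exponent in \eqref{eq:psi} therefore has expected magnitude at most
\[ \frac{hr}{n}+\frac{\rho}{n}\,Chr(1+hr)+\frac{hr}{n}\,Chr\le Ch\ell. \]
Choose $h$ to make this at most $\ell/4$. Jensen's inequality gives $1-\psi(0,\zero,\one)\ge\eps^{1/4}$.

In Model 1, each individual infected from outside by time $0.05$ adds at least one unit to the cumulative hazard in \eqref{eq:psi}. Their number is binomial with mean at least $chr$. After decreasing $c'$, this gives $1-\psi(0,\zero,\one)\le e^{-c'r}$.

Hence $\CE\ge\eps^{1/4}-e^{-c'r}$ in Model 0, and $\CE\le e^{-c'r}$ in Model 1. For $\ell\le cn$ with $c$ small, $e^{-c'r}\le\eps/4$. Also $\eps^{1/4}\ge2.8\,\eps$ for $\eps\le1/4$. The two effects differ by more than $2\eps$, so at least $e^{c'r}/2$ clusters are needed.

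With $\eps=1/4$ and $h$ small, the two effects are as close to $1$ and $0$ as desired. For a design with coverage at most $p<1$, the same proof applies with $\rho\kappa<1<\rho(1-p+p\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:times}]
For the upper bound, use the minimum distance estimator over $\cP_R$ and the second assertion of Proposition~\ref{prop:modulus}.

For the lower bound, fix $\rho>1$ and $\zeta>0$ with $\rho+\zeta\le R$ and $\rho(1+\kappa)/2<1$. Let $k$ be a large constant and $t_0=(\log n)^{-2}$. In Model 0, $\alpha$ has integral $k/n$ on $(0,0.05)$, equals $1$ on $(0.6,1)$, and vanishes elsewhere. The function $\gamma$ has integral $\rho/n$, supported on $(0,t_0)$. Model 1 also has $\gamma=5\zeta/n$ on $(0.6,0.8)$. Both models lie in $\cP_R$.

Let $M_0$ be the number of infections by time $0.4$. In the trial, Lemma~\ref{lem:outbreak}(a) applied up to that time gives $\E M_0^2\le C$. The hazards of an individual under the two models differ only after time $0.6$. There they differ by at most $5\zeta M_0/n$, and both are at least $\theta$. By \eqref{eq:kl}, the divergence for one cluster is at most $Cn\,\E M_0^2/n^2\le C/n$.

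The same bound holds for the epidemic among $n-1$ vaccinated individuals. For a given history, the exponents in \eqref{eq:psi} differ by at most $\zeta M_0/n$. So $\psi(0,\zero,\one)$ differs between the models by $O(n^{-1/2})$.

Among unvaccinated individuals, Lemma~\ref{lem:outbreak}(b) gives $cn$ infections by time $0.1$ with probability at least $1/2$. Couple the models through their thresholds. The pressure in Model 1 is always at least that in Model 0, and on this event it is larger by at least $c\zeta$ at time $1$. Both pressures are at most $2R$. Hence $\psi(0,\zero,\zero)$, and therefore $\CE$, differs between the models by a positive constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
We first treat a discrete graph. There are finitely many possible edges $e=(j,k,w)$, from $j\ne1$ to $k\notin\{0,j\}$ with length $w\ge0$. They are open independently with probabilities $p_e\le1/2$. Let $\nu_{jk}(w)$ be the sum of $p_e$ over edges from $j$ to $k$ of length at most $w$, and suppose that $\nu_{jk}\le b^2\nu_{jk'}$ for all $k,k'\notin\{0,j\}$. Put $\cA=\{d(0,1)\le1\}$ and $f=\Pr(\cA)$, and define
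\[
I=\sum_ep_e\frac{\partial f}{\partial p_e},\qquad
J=\E\Big[\#\{(k,k')\in\{1,\dots,n\}^2:d(0,k)+d(k',1)\le1\};\ \cA^c\Big].
\]
The derivative $\partial f/\partial p_e$ is the probability that $e$ is pivotal, meaning that its state decides $\cA$.

\medskip\noindent\emph{Step 1: $J\le CnI$.}
On $\cA^c$, take a pair $(k,k')$ counted by $J$, and let $e=(j,k,w)$ be the last edge of a shortest simple path from $0$ to $k$. Closing $e$ preserves $\cA^c$ and $d(0,j)$. It also preserves $d(k',1)$, because a shortest path from $k'$ to $1$ through $k$ would imply $\cA$. Since $p_e/(1-p_e)\le2p_e$,
\[ J\le2\sum_{j,k,k'}\E\big[\nu_{jk}\big(1-d(0,j)-d(k',1)\big);\ \cA^c\big]. \]
Terms with $j=k'$ vanish on $\cA^c$. In the others, bound $\nu_{jk}$ by $b^2\nu_{jk'}$ and sum over $k$. On $\cA^c$, every edge $(j,k',w)$ with $d(0,j)+w+d(k',1)\le1$ is pivotal. Hence $J\le2b^2nI$.

\medskip\noindent\emph{Step 2: a search from both ends.}
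Run Dijkstra's algorithm forward from $0$ and backward from $1$, taking one step in each direction per round. The vertices $0$ and $1$ start as settled in their respective searches. A step inspects the possible edges that would extend the settled set, in increasing order of the distance they would give. It stops at the first open edge and settles the new vertex. Let $a_i$ and $a_i'$ be the distances found in round $i$, with value $\infty$ if no vertex is found. Stop at the first round $i_*$ with $a_{i_*}+a'_{i_*}>1$. Then inspect the edges $(j,k,w)$ with $j$ settled forward, $k$ settled backward and $d(0,j)+w+d(k,1)\le1$, until an open one is found or none remain.

The event $\cA$ holds exactly when this last phase finds an open edge. Indeed, every vertex $k$ on a path from $0$ to $1$ of length at most $1$ has $d(0,k)<a_{i_*}$ or $d(k,1)<a'_{i_*}$. So it is settled in at least one direction, and some edge of the path leads from the forward set to the backward set.

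The search exposes at most $2i_*+1$ open edges. On $\cA^c$, the vertices settled before round $i_*$ give $(i_*-1)^2$ pairs counted by $J$. Thus, for integers $K\ge1$,
\begin{equation}
\Pr(\cA^c,\ i_*>K)\le J/K^2.
\label{eq:tail}
\end{equation}

\medskip\noindent\emph{Step 3: $I\le Cn^{1/3}$.}
Let $\chi_e$ indicate that $e$ is open, and let $S$ be the sum of $(p_e-\chi_e)/(1-p_e)$ over the distinct exposed edges. Differentiating the product measure gives
\[ I=\E\Big[\sum_e\frac{\chi_e-p_e}{1-p_e};\ \cA\Big]. \]
The exposed edges determine $\cA$, so the other edges contribute zero. Since $\E S=0$, we obtain $I=\E[S;\cA^c]$.

In order of exposure, the terms of $S$ are martingale differences with conditional variances at most $2p_e$. Let $S_K$ be this martingale stopped at the $(2K+2)$th open edge. The expected sum of $p_e$ up to that time equals the expected number of open edges exposed, so $\E S_K^2\le2(2K+2)\le8K$. Also $S=S_K$ on $\{i_*\le K\}$.

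Take $K=\lceil n^{2/3}\rceil$, and split according to whether $i_*\le K$ or $2^mK<i_*\le2^{m+1}K$. The Cauchy--Schwarz inequality, \eqref{eq:tail} and Step 1 give
\[
I\le\sqrt{8K}+\sum_{m\ge0}\sqrt{8\cdot2^{m+1}K}\,\frac{\sqrt J}{2^mK}
\le\sqrt{8K}+C\sqrt{J/K}\le Cn^{1/3}+Cn^{1/6}\sqrt I.
\]
Hence $I\le Cn^{1/3}$ and $J\le Cn^{4/3}$.

\medskip\noindent\emph{Step 4: continuous hazards.}
Each edge of the target graph has cumulative hazard $c_{jk}G_0$, where $c_{jk}\in[1/b,b]$ and $G_0$ is $A$ or $\Gamma$. For $0\le z\le2$ define $G_0^z=e^z(G_0+1/n)-1/n$. We claim that replacing $A$ and $\Gamma$ by $A^z$ and $\Gamma^z$ raises $\Pr(\cA)$ by at most $Czn^{1/3}$, for any continuous $A$ and $\Gamma$.

Fix a large integer $m$. From $j$ to $k$, place a possible edge of length $i/m$ with probability
\[ c_{jk}e^z\big(G_0(i/m)-G_0((i-1)/m)\big),\qquad i=1,\dots,m, \]
and $m$ possible edges of length zero, each with probability $c_{jk}(e^z-1)/(nm)$. The hypotheses of the discrete case hold for large $m$. We have $\mathrm dp_e/\mathrm dz=p_e$, with an extra term $c_{jk}/(nm)$ for edges of length zero. Such an edge is pivotal with probability at most $2\Pr(\cA^c,\ d(0,j)+d(k,1)\le1)$. Therefore
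\[ \frac{\mathrm df}{\mathrm dz}\le I+\frac{2b}{n}(J+n)\le Cn^{1/3}. \]
Integrate in $z$ and let $m\to\infty$. The shortest open edge from $j$ to $k$ converges in law to an edge with cumulative hazard $c_{jk}G_0^z$. The limiting path lengths have no atom at $1$, so the claim follows.

Finally, put $\delta'=b\delta$, which we may assume is at most $1/2$, and let $G_-=((1-\delta')G_0-\delta'/n)^+$. Both the original and the perturbed cumulative hazard of each edge lie between $c_{jk}G_-$ and $c_{jk}G_-^z$, where $e^z=(1+\delta')/(1-\delta')$. The probability of $\cA$ is monotone in the cumulative hazards, and $z\le3\delta'$. The claim, applied to the baselines $G_-$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sources}]
\emph{Upper bound.} We may assume $\eps\le1/4$. Let $N=\lceil C_\eps n^{2/3}\rceil$ and $\delta=c\eps n^{-1/3}$. An individual with threshold greater than $2bR$ is never infected. So with probability $1-o(1)$, both arms of every cluster keep at least $cn$ uninfected members. Choose $s_0$ with $bnA(s_0)=\eps/20$, or $s_0=1$ if there is no such time. The estimator will not depend on $s_0$.

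Let $\hat A_y$ be the Nelson--Aalen estimator based on external infections in arm $y$. Until the risk set falls below $cNn$, the error $\hat A_y-A_y$ is a martingale whose variance at time $t$ is at most $CA_y(t)/(Nn)$ \cite{abgk}. Apply Doob's inequality on each range $\{A_y\le2^i/n\}$ and sum over $i\ge0$. This gives
\[ |\hat A_y-A_y|\le\delta(A_y+1/n)\quad\text{on }[0,1], \]
except with probability $C/(N\delta^2)+o(1)$.

To estimate $\Gamma_{xy}$, use the clusters whose first case has treatment $x$. Restart each cluster's clock at its first infection, which is a stopping time. Let $\hat\Gamma_{xy}$ be the Nelson--Aalen estimator based on the infections that these first cases cause in arm $y$. If $s_0<1$, then with probability $1-o(1)$ at least $c\eps N$ of these clusters have their first case by time $s_0$. The risk set is then at least $c\eps Nn$ at all ages up to $1-s_0$. The stopped error martingale has variance at most $C\Gamma(1)/(\eps Nn)\le C/(\eps Nn^2)$. Hence
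\[ |\hat\Gamma_{xy}-\Gamma_{xy}|\le\delta/n\quad\text{on }[0,1-s_0], \]
except with probability $C/(\eps N\delta^2)+o(1)$. For large $C_\eps$, all of these bounds hold together with probability at least $3/4$.

Estimate each $\psi$ by substituting these functions into its target graph. An edge between individuals longer than $1-s_0$ can matter only if an external infection occurs before $s_0$. That event has probability at most $\eps/8$ in both the true and the fitted graph. Delete such edges from both graphs and apply Proposition~\ref{prop:stable}. The total error is at most $\eps/4+C\delta n^{1/3}\le\eps/2$.

\medskip\noindent\emph{Lower bound.} Fix $\xi\in(0,1/100)$. We prove the bound $n^{2/3-5\xi}$, which suffices. Choose an integer $q$ with $2^{-q}<\xi$, and an integer $p$ such that $D=2^{-p}\log n$ lies in $[2/\xi,4/\xi)$. Fix $\zeta\in(0,1/9]$ with $1+\zeta<R$ and $(1+\zeta)(1+\kappa)/2<1$. Put
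\[
m=n-1,\quad s=\tfrac13-\xi,\quad a=n^{s/2^q},\quad\delta=n^{-1/3+2\xi},\quad w=\frac1{q+p+1/2},\quad t_0=\frac w{4n}.
\]
In both models, $\alpha$ has integral $a/m$, supported on $(0,t_0)$. The function $\gamma$ has a short part with integral $\rho/m$ on $(0,t_0)$ and a long part with integral $\zeta/m$ on $(w,w+t_0)$. Model 0 has $\rho=1$. Model 1 multiplies the short part by $1+\delta$, so that $\rho=1+\delta$. Both models lie in $\cP_R$.

By Lemma~\ref{lem:outbreak}(a), a trial cluster has at most $Ca$ infections on average. Applying \eqref{eq:kl} to the counting processes of the ordered pairs and the external source bounds the divergence for one cluster by $Ca\delta^2=o(n^{-2/3+5\xi})$. The same lemma gives $\psi(0,\zero,\one)\le Ca/n\to0$ in both models. It remains to separate the two values of $\psi(0,\zero,\zero)$ by a constant.

Consider $m$ unvaccinated individuals, with the same thresholds in both models, and let $U(y)=\#\{k:Q_k\le y/m\}$. A case whose chain of transmission has $j$ long edges is infected during $[jw,(j+1/4)w]$, so infections occur in separate waves. Let $y_j=m\Pi((j+1/2)w)$, and let $U(y_{-1})=0$. Then
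\begin{equation}
y_j=\min\{y\ge0:y-\rho U(y)\ge h_j\},\qquad h_j=a+\zeta U(y_{j-1}).
\label{eq:waves}
\end{equation}
To see this, note that $y_j$ satisfies the condition with equality. If $y$ is any value satisfying it, then by induction over successive infections $m\Pi$ cannot exceed $y$ by time $(j+1/2)w$. Also $\psi(0,\zero,\zero)=1-\E e^{-y_{q+p}/m}$.

Put $e(y)=(1+\sqrt y)\log^2n$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ we have $|U(y)-m(1-e^{-y/m})|\le e(y)$ for all $y\le m$. On this event,
\begin{equation}
\frac{y^2}{3m}-e(y)\le y-U(y)\le\frac{y^2}{2m}+e(y),\qquad 0\le y\le m,
\label{eq:parabola}
\end{equation}
and $y/2\le U(y)\le3y/2$ for $a\le y\le m$.

\emph{Early waves.} For fixed $0<\upsilon<1/3$, the process $y-U(y)$ first reaches a level $n^{\upsilon+o_p(1)}$ at $y=n^{2\upsilon+o_p(1)}$. The lower bound on this passage time follows from \eqref{eq:parabola}. For the upper bound, regard $mQ_k$ as the first ring of a Poisson clock of rate $1/m$. Then $U$ is at most the unit-rate Poisson process counting all rings, and Donsker's theorem shows that a level $h$ is reached in time $O_p(h^2)$.

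By induction in \eqref{eq:waves}, Model 0 has $h_j=n^{2^{j-q}s+o_p(1)}$ for $j\le q$. In particular $y_q=n^{2s+o_p(1)}\le n^{2/3}$ with probability $1-o(1)$.

\emph{The critical wave.} By monotonicity, Model 1 has $h_q\ge n^{s-o_p(1)}$. For $y\le\delta m/2$, \eqref{eq:parabola} gives
\[
y-(1+\delta)U(y)\le-\delta y+\frac{y^2}m+2e(y)\le-\frac{\delta y}2+2e(y)\le\frac{C\log^4n}{\delta}=n^{1/3-2\xi+o(1)}.
\]
This is less than $h_q$. So Model 1 has $y_q\ge\delta m/2$ with probability $1-o(1)$.

\emph{Late waves.} Let $\Psi(y)=\min\{z\ge0:z-U(z)\ge a+\zeta U(y)\}$, a nondecreasing function. Then $y_j=\Psi(y_{j-1})$ in Model 0, and $y_j\ge\Psi(y_{j-1})$ in Model 1. For $n^{2/3}\le y\le m$, the level $a+\zeta U(y)$ lies in $[\zeta y/2,2\zeta y]$, and $e(m)=o(y)$. Hence \eqref{eq:parabola} gives
\[ \sqrt{\zeta my/2}\le\Psi(y)\le\sqrt{9\zeta my}. \]
Both bounds map $[n^{2/3},m]$ into itself. Iterating $p$ times, with probability $1-o(1)$,
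\begin{align*}
\text{Model 0:}\quad&\frac{y_{q+p}}m\le9\zeta\Big(\frac{n^{2/3}}{9\zeta m}\Big)^{2^{-p}}\le10\,\zeta e^{-D/3},\\
\text{Model 1:}\quad&\frac{y_{q+p}}m\ge\frac\zeta2\Big(\frac\delta\zeta\Big)^{2^{-p}}\ge\frac\zeta2\,e^{-D/3+2\xi D}\ge20\,\zeta e^{-D/3}.
\end{align*}
Since $D<4/\xi$, the two values of $\psi(0,\zero,\zero)$ differ by at least a positive constant that does not depend on $n$. Taking $\eps$ to be a third of this constant completes the proof.
\end{proof}

\end{document}
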